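\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\pC}{\partial^{\rm C}}
\newcommand{\dist}{{\rm dist}}

\begin{document}
\title{Sharp Superlinear Rates for Kurdyka-{\L}ojasiewicz Optimization with Sampled Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qian and Pan showed that a descent sequence with a $p$th-order relative error converges with Q-order $\frac{p}{\theta(p+1)}$ under a Kurdyka-{\L}ojasiewicz (KL) exponent $\theta<\frac{p}{p+1}$. Their error condition needs a small subgradient at the iterate itself. We replace that subgradient by a convex combination of subgradients sampled nearby, whose linearization error has order $\gamma$ in the step length. The key is a KL inequality for such combinations, which we prove in every o-minimal structure. For $\gamma>p$ the sequence has finite length. If the new inequality has exponent $\theta$, the sequence converges with Q-order $\min\{\gamma,p/\theta\}/(p+1)$ when this number exceeds one, and linearly or sublinearly otherwise. The threshold and the rates are optimal, and the theorem of Qian and Pan is the case without sampling. We apply the results to cubic regularization with a black-box nonsmooth term, to gradient sampling and to nonconvex bundle methods.
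\end{abstract}

\noindent{\bf AMS:} 90C26; 49J52; 65K05

\section{Introduction}

Let $\X$ be a Euclidean space of dimension $n$. We study descent methods for
\begin{equation}\label{prob}
 \min_{x\in\X}\Phi(x):=f(x)+g(x),
\end{equation}
where $f:\X\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc), and $g:\X\to\mathbb{R}$ is locally Lipschitz. The choice $g=0$ covers every proper lsc objective. We write $\partial$ and $\pC$ for the limiting and Clarke subdifferentials.

A \emph{bundle} $B$ at $x\in{\rm dom}f$ consists of a vector $u\in\partial f(x)$ and finitely many samples $(\lambda_i,z_i,v_i)$ with $\lambda_i\ge0$, $\sum_i\lambda_i=1$, $\|z_i-x\|\le1$ and $v_i\in\pC g(z_i)$. (Any fixed number can replace the bound $1$.) Put $\alpha_i:=g(x)-g(z_i)-\langle v_i,x-z_i\rangle$. The \emph{slope}, \emph{radius} and \emph{error} of $B$ are
\[
 w(B):=u+\sum_i\lambda_iv_i,\qquad
 \delta(B):=\Big(\sum_i\lambda_i\|z_i-x\|^2\Big)^{1/2},\qquad
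 \alpha(B):=\sum_i\lambda_i\alpha_i .
\]
Let $a,b,p,\gamma>0$. For a sequence in ${\rm dom}f$ write $s_k:=\|x^{k+1}-x^k\|$. Our framework is the following:
\begin{description}
 \item[H1.] $\Phi(x^{k+1})+as_k^{p+1}\le\Phi(x^k)$ for all $k$;
 \item[H2$'$.] for all $k$ there is a bundle $B_k$ at $x^{k+1}$ with
 \[
  \|w(B_k)\|+\delta(B_k)\le bs_k^{p}\quad{\rm and}\quad\alpha(B_k)\le bs_k^{\gamma};
 \]
 \item[H3.] some subsequence $x^{k_j}\to\xb$ satisfies $\limsup_j\Phi(x^{k_j})\le\Phi(\xb)$.
\end{description}
Qian and Pan \cite{QP} use H1, H3 and the condition
\begin{description}
 \item[H2.] $\dist(0,\partial\Phi(x^{k+1}))\le bs_k^p$ for all $k$.
\end{description}
Since $\partial\Phi\subset\partial f+\pC g$, condition H2 implies H2$'$ for every $\gamma$, with the single sample $z_1=x^{k+1}$.

\subsection{Main Motivations}

For $p=1$, conditions H1--H3 go back to Attouch, Bolte and Svaiter \cite{ABS}. The main theorem of \cite{QP} treats all $p>0$. Under a KL exponent $\theta$, it gives Q-order $\frac{p}{\theta(p+1)}$ if $\theta<\frac{p}{p+1}$, a linear rate if $\theta=\frac p{p+1}$, and a sublinear rate otherwise. Related frameworks allow variable parameters and additive errors \cite{FGP}, a subgradient at the previous iterate \cite{BMMN}, general decrease and error functions \cite{LMZ}, and nonmonotone values \cite{NM}. Higher orders are known for particular methods under error bounds \cite{YZS,LPQ,LMZ}.

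These frameworks all need a small subgradient at a single point. At a kink this is a severe demand: for $\Phi(x)=|x|$, condition H2 with a short step forces $x^{k+1}=0$ exactly. It can be met when a proximal subproblem is solved exactly. When the nonsmooth term is known only through values and gradients, what one computes is a short convex combination of gradients from nearby points. Goldstein-type methods \cite{Gold,ZLJSJ,DDLPY}, gradient sampling \cite{BLO,Kiw07,BCLOS} and bundle methods \cite{Mif,Kiw85} all work this way. Such a combination can vanish although no nearby point has a small subgradient \cite{KS}, so the usual KL inequality does not apply to it. Bolte, Daniilidis, Lewis and Shiota \cite[Section 1]{BDLS} recorded the convergence of the whole gradient sampling sequence as an open question.

The closest results we know need additional structure. Drusvyatskiy, Ioffe and Lewis \cite{DIL} obtain a small subgradient at one nearby point from a two-sided Taylor-like model. Atenas et al.\ \cite{ASSS} analyze descent sequences, including bundle methods, for weakly convex functions. Noll \cite{Noll} studies the scope of KL arguments for nonsmooth descent. Local rates through Goldstein subgradients are proved in \cite{DJ,KLew,Geb} under growth and regularity conditions at a minimizer. For definable functions, \cite{LS,CS} treat the subgradient method with prescribed steps, which is not a descent method.

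\subsection{Our Contributions}

\begin{itemize}
 \item We prove a KL inequality for bundles whenever $f$ and $g$ are definable (Theorem \ref{thm-KL}). It needs no convexity, Clarke regularity or growth condition. To our knowledge it is new.

 \item We extend the main theorem of \cite{QP} from H2 to H2$'$ (Theorems \ref{thm-conv} and \ref{thm-rate}). The rates depend on the single number $\kappa=\min\{\gamma,p/\theta\}$. For $g=0$ and $\gamma\ge p/\theta$ they are those of \cite{QP}, under the same hypothesis on $\Phi$.

 \item We show that each rate is attained, and that none of the three exponent requirements in H2$'$ can be relaxed (Theorems \ref{thm-sharp} and \ref{thm-div}). The usual KL property is not sufficient under H2$'$, however small the radius and the error are.

 \item We retain the order $4/3$ of \cite{QP} for cubic regularization when a weakly convex nonsmooth term is a black box. We also prove that bounded gradient sampling runs converge on every definable locally Lipschitz function, provided the radius is reduced by a smaller factor than the stationarity target.
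\end{itemize}

The proof of Theorem \ref{thm-KL} combines Kurdyka's argument along a curve of nearly least slope \cite{Kur} with the projection formula of \cite{BDLS}. Applying KL arguments to a function of the model, rather than to the objective, is an idea found in Bolte and Pauwels \cite{BP}. The new step is a cancellation: when an averaged cutting plane is differentiated along a curve of bundles, the velocities of the sample points drop out.

\section{Preliminaries}

We write $\B(x,\varepsilon)$ for the closed ball. For positive sequences, $a_k\asymp b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$. A point $x$ is \emph{critical} for \eqref{prob} if $0\in\partial f(x)+\pC g(x)$. The Goldstein subdifferential is
\[
 \partial_\varepsilon g(x):={\rm conv}\bigcup_{z\in\B(x,\varepsilon)}\pC g(z).
\]
If $g$ is $L$-Lipschitz on a neighborhood of $\B(x,1)$, every bundle at $x$ satisfies
\begin{equation}\label{lip}
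 \|v_i\|\le L,\qquad|\alpha_i|\le2L\|z_i-x\|,\qquad|\alpha(B)|\le2L\delta(B).
\end{equation}
Hence, for $\varepsilon\le1$, each element of $\partial f(x)+\partial_\varepsilon g(x)$ is the slope of a bundle with radius at most $\varepsilon$ and error at most $2L\varepsilon$.

Let $\Upsilon_\eta$ be the class of continuous concave functions $\varphi:[0,\eta)\to\mathbb{R}_+$ with $\varphi(0)=0$ that are $C^1$ with $\varphi'>0$ on $(0,\eta)$. Once $\xb\in{\rm dom}f$ is fixed, we put $r(x):=\Phi(x)-\Phi(\xb)$.

\begin{definition}\label{def-KL}
The pair $(f,g)$ has the \emph{bundle KL property} at $\xb$ if there are $c,\varepsilon,\eta>0$ and $\varphi\in\Upsilon_\eta$ such that
\begin{equation}\label{bKL}
 \varphi'(r(x))\big(\|w(B)\|+\delta(B)\big)\ge1
\end{equation}
for all $x\in\B(\xb,\varepsilon)$ with $0<r(x)<\eta$ and all bundles $B$ at $x$ with $\alpha(B)\le c\,r(x)$. The property has \emph{exponent} $\theta\in(0,1)$ if $\varphi$ can be taken to be a multiple of $t^{1-\theta}$.
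\end{definition}

If $g=0$, then $\alpha(B)=0$ and $w(B)$ ranges over $\partial\Phi(x)$. Definition \ref{def-KL} is then exactly the usual KL property, $\varphi'(r(x))\,\dist(0,\partial\Phi(x))\ge1$, with the same exponent.

We fix an o-minimal structure on the real field \cite{vdDM}. We say that $f$ and $g$ are \emph{definable} if their restrictions to every closed ball belong to it. Semialgebraic and real analytic functions are examples, and for them the structure can be taken polynomially bounded. Subdifferentials of definable functions are definable on balls. We use four standard facts.
\begin{description}
 \item[(D1)] A definable subset of $\mathbb{R}$ is a finite union of points and intervals. A definable real function on $(0,\eta)$ is $C^1$ and monotone on some $(0,\eta')$ \cite{vdDM}.
 \item[(D2)] A definable family of nonempty sets has a definable selection \cite{vdDM}.
 \item[(D3)] In a polynomially bounded structure, a positive definable function on $(0,\eta)$ is asymptotic to $Ct^{\vartheta}$ as $t\downarrow0$, for some $C>0$ and $\vartheta\in\mathbb{R}$ \cite{Mil}.
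 \item[(D4)] Let $h$ be lsc and definable, and let $z:(0,\eta)\to{\rm dom}\,h$ be a bounded definable curve. For small $t$, we have $(h\circ z)'(t)=\langle v,z'(t)\rangle$ for all $v\in\pC h(z(t))\supset\partial h(z(t))$. This follows from the projection formula \cite[Corollary 9]{BDLS}, because $z(t)$ lies in a single stratum for small $t$.
\end{description}

\section{A KL Inequality for Bundles}

The number $\Phi(x)-\alpha(B)$ is the value at $x$ of $f$ plus the averaged cutting plane of $g$. We show that it satisfies a KL inequality.

\begin{theorem}\label{thm-KL}
Let $f$ and $g$ be definable and let $\xb\in{\rm dom}f$. There are $\eta_0\in(0,1]$ and $\varphi_0\in\Upsilon_{\eta_0}$ such that every bundle $B$ at a point $x\in\B(\xb,1)$ with $0<r(x)-\alpha(B)<\eta_0$ satisfies
\begin{equation}\label{level}
 \varphi_0'\big(r(x)-\alpha(B)\big)\big(\|w(B)\|+\delta(B)\big)\ge1.
\end{equation}
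Consequently, $(f,g)$ has the bundle KL property at $\xb$. If the structure is polynomially bounded, the property holds with some exponent $\theta\in(0,1)$.
\end{theorem}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $g$ on $\B(\xb,3)$. Apply Carath\'eodory's theorem to the points $(v_i,\alpha_i,\|z_i-x\|^2)\in\X\times\mathbb{R}^2$. It shows that any bundle can be replaced by one with $n+3$ samples and the same slope, error and radius, where zero weights are allowed. The pairs $(x,B)$ with $x\in\B(\xb,1)$ and $n+3$ samples form a definable set. Let $\mathcal{S}_t$ be the set of those pairs with $r(x)-\alpha(B)=t$.

If $\mathcal{S}_t$ is empty for all small $t>0$, then \eqref{level} is vacuous, and we take $\varphi_0(t)=t$. Otherwise, by (D1), $\mathcal{S}_t$ is nonempty for all small $t>0$. Define
\[
 \Theta(t):=\inf\{\|w(B)\|+\delta(B)\ |\ (x,B)\in\mathcal{S}_t\}.
\]
By (D2), there is a definable curve $(x(t),B(t))\in\mathcal{S}_t$ along which $\|w\|+\delta\le\Theta(t)+t$. Put $\mu_i:=\sqrt{\lambda_i}$. By (D1), all coordinates of $x,z_i,v_i,\mu_i$ are $C^1$ and monotone for small $t$. Membership in $\mathcal{S}_t$ reads
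\[
 t+\Phi(\xb)=f(x)+\sum_i\mu_i^2\big[g(z_i)+\langle v_i,x-z_i\rangle\big].
\]
We differentiate this identity in $t$. By (D4), $(f\circ x)'=\langle u,x'\rangle$ and $(g\circ z_i)'=\langle v_i,z_i'\rangle$. The derivative of the $i$th bracket is therefore $\langle v_i,x'\rangle+\langle v_i',x-z_i\rangle$, in which $z_i'$ no longer appears. The bracket itself equals $g(x)-\alpha_i$, and $\sum_i\mu_i\mu_i'=0$ because $\sum_i\mu_i^2=1$. Hence
\[
 1=\langle w,x'\rangle+\sum_i\mu_i^2\langle v_i',x-z_i\rangle-2\sum_i\mu_i\mu_i'\alpha_i .
\]
Since $\mu_i\le1$ and $\mu_i\|x-z_i\|\le\delta$, we obtain from \eqref{lip} that
\begin{equation}\label{speed}
 1\le(\|w\|+\delta)A(t)\le(\Theta(t)+t)A(t),\qquad
 A:=\|x'\|+\sum_i\big(\|v_i'\|+4L|\mu_i'|\big).
\end{equation}
The coordinates of $x,v_i,\mu_i$ are bounded and monotone, so $A$ is integrable near $0$. It is also definable. By (D1), it is either bounded near $0$, or continuous and nonincreasing there. In both cases $tA(t)\to0$, because in the second case $tA(t)\le\int_0^tA$. Thus \eqref{speed} gives $2A(t)\Theta(t)\ge1$ for small $t$.

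This proves \eqref{level}, with $\varphi_0$ linear in the first case and $\varphi_0(t)=2\int_0^tA$ in the second. In a polynomially bounded structure, (D3) and integrability give $A(t)=O(t^{-\theta})$ for some $\theta\in(0,1)$. Then $\varphi_0$ can be taken to be a multiple of $t^{1-\theta}$.

It remains to deduce \eqref{bKL}. Let $x\in\B(\xb,1)$, $0<r(x)<\eta_0/2$ and $\alpha(B)\le r(x)/2$. If $4L\delta(B)<\eta_0$, then \eqref{lip} gives $r(x)/2\le r(x)-\alpha(B)<\eta_0$. By \eqref{level} and concavity,
\[
 \varphi_0'(r(x)/2)\big(\|w(B)\|+\delta(B)\big)\ge1.
\]
Otherwise $4L\delta(B)/\eta_0\ge1$. So \eqref{bKL} holds with $\varphi(t)=2\varphi_0(t/2)+4Lt/\eta_0$. In the polynomially bounded case, $\varphi'(t)=O(t^{-\theta})$.
\end{proof}

\begin{remark}
In the polynomially bounded case, Theorem \ref{thm-KL} and \eqref{lip} give
\[
 \Phi(x)-\Phi(\xb)\le C\big(\varepsilon+\dist(0,\partial f(x)+\partial_\varepsilon g(x))^{1/\theta}\big)
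\]
for all $\varepsilon\in[0,1]$ and all $(x,\Phi(x))$ near $(\xb,\Phi(\xb))$. The dependence on $\varepsilon$ is linear for every such problem. The example $g(x)=|x|$ shows that it cannot be better.
\end{remark}

In two common situations definability is not needed, and the exponent is the usual one. The argument is of the type used in \cite{DIL,ASSS}.

\begin{proposition}\label{prop-cvx}
Let $\Phi$ have the usual KL property of exponent $\theta$ at $\xb$. Let $f+\frac\rho2\|\cdot\|^2$ and $g+\frac\rho2\|\cdot\|^2$ be convex on $\B(\xb,2)$, where $\rho\ge0$. If $\rho=0$ or $\theta=1/2$, then $(f,g)$ has the bundle KL property of exponent $\theta$ at $\xb$.
\end{proposition}

\begin{proof}
Choose $c_0,\eta>0$ and $\varepsilon\le1/2$ such that $\dist(0,\partial\Phi(y))\ge c_0r(y)^\theta$ whenever $y\in\B(\xb,2\varepsilon)$ and $0<r(y)<\eta$. Let $B$ be a bundle at $x\in\B(\xb,\varepsilon)$ with $r:=r(x)\in(0,\eta)$. Averaging the subgradient inequalities for weakly convex functions gives
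\begin{equation}\label{minor}
 \Phi(y)\ge\Phi(x)-\alpha+\langle w,y-x\rangle-2\rho\big(\|y-x\|^2+\delta^2\big)\qquad\forall y\in\B(\xb,2).
\end{equation}

Put $\mu:=\frac{c_0}2(r/2)^\theta$ and let $0<t\le r/(2\mu)$. After shrinking $\eta$, we have $r/(2\mu)\le\varepsilon$. Let $y$ minimize $\Phi+\mu\|\cdot-x\|$ over $\B(x,t)$. We claim that $\Phi(y)\le\Phi(x)-\mu t$. This is clear if $\|y-x\|=t$. Otherwise $\dist(0,\partial\Phi(y))\le\mu$ and $r(y)\le r$. The KL inequality then forces $r(y)<r/2$, and the claim follows from $\mu t\le r/2$. Together with \eqref{minor}, the claim yields
\[
 \mu t\le\alpha+\|w\|t+2\rho(t^2+\delta^2).
\]

If $\rho=0$, take $t=r/(2\mu)$. Then $\alpha\le r/4$ implies $\|w\|\ge\mu/2$.

If $\rho>0$ and $\theta=1/2$, take $t=\min\{r/(2\mu),\mu/(8\rho)\}$. Both $t$ and $\mu$ are fixed multiples of $\sqrt r$, so $\mu t/4=cr$ for a constant $c>0$. If $\alpha\le cr$, then $\|w\|t+2\rho\delta^2\ge\mu t/2$. Hence $\|w\|\ge\mu/4$ or $\delta^2\ge\mu t/(8\rho)$, and $\|w\|+\delta$ is at least a fixed multiple of $\sqrt r$.
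\end{proof}

\section{Convergence Analysis}

To cover line searches, we work with slightly weaker conditions. They involve a surrogate $\sigma_k\ge s_k$ for the step length, in the spirit of \cite{AMA,LMZ}:
\begin{description}
 \item[A1.] $\Phi(x^{k+1})+as_k\sigma_k^p\le\Phi(x^k)$ for all $k$;
 \item[A2.] for all $k$ there is a bundle $B_k$ at a point $y^k\in\{x^k,x^{k+1}\}$ with $\|w(B_k)\|+\delta(B_k)\le b\sigma_k^p$ and $\alpha(B_k)\le b\sigma_k^\gamma$.
\end{description}
Conditions H1 and H2$'$ are the case $\sigma_k=s_k$, $y^k=x^{k+1}$. With $\xb$ as in H3, we write $r_k:=r(x^k)$ and $e_k:=\|x^k-\xb\|$. Conditions A1 and H3 and lower semicontinuity give
\[
 r_k\downarrow0,\qquad as_k^{p+1}\le r_k-r_{k+1},\qquad s_k\to0.
\]
If some $r_k$ vanishes, the sequence equals $\xb$ from then on.

\begin{lemma}\label{lem-step}
Assume A1, and let $\psi\in\Upsilon_\eta$. Define
\[
 \Psi(t):=\frac2a\,\psi(t/2)+\frac{(t/a)^{1/(p+1)}}{1-2^{-1/(p+1)}}.
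\]
If $0<r_{k+1}\le r_k<\eta$ and $\psi'(r_{k+1})\sigma_k^p\ge1$, then $s_k\le\Psi(r_k)-\Psi(r_{k+1})$.
\end{lemma}

\begin{proof}
Both terms of $\Psi$ are increasing. If $r_{k+1}\ge r_k/2$, then A1 and concavity give
\[
 as_k\le\psi'(r_{k+1})(r_k-r_{k+1})\le\psi'(r_k/2)(r_k-r_{k+1})\le2\big[\psi(r_k/2)-\psi(r_{k+1}/2)\big].
\]
If $r_{k+1}<r_k/2$, then $s_k\le(r_k/a)^{1/(p+1)}$, which is at most the decrease of the second term of $\Psi$.
\end{proof}

\subsection{Global Convergence}

\begin{theorem}\label{thm-conv}
Let $\{x^k\}$ satisfy A1, A2 and H3 with $\gamma>p$. Suppose that $(f,g)$ has the bundle KL property at $\xb$, as it does whenever $f$ and $g$ are definable. Then $\sum_ks_k<\infty$ and $x^k\to\xb$. If $\liminf_k\sigma_k=0$, in particular under H1 and H2$'$, then $\xb$ is critical.
\end{theorem}

\begin{proof}
For the first assertion we may assume that $r_k>0$ for all $k$. Take $c,\varepsilon,\eta,\varphi$ from Definition \ref{def-KL} and set
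\[
 \psi(t):=b\varphi(t)+\frac{(b/c)^{p/\gamma}}{1-p/\gamma}\,t^{1-p/\gamma}.
\]
Since $\gamma>p$, we have $\psi\in\Upsilon_\eta$. Suppose that $x^k,x^{k+1}\in\B(\xb,\varepsilon)$ and $r_k<\eta$, and note that $r(y^k)\ge r_{k+1}$. If $\alpha(B_k)>c\,r(y^k)$, then $b\sigma_k^\gamma>c\,r_{k+1}$. Otherwise \eqref{bKL} and concavity give $b\varphi'(r_{k+1})\sigma_k^p\ge1$. In both cases
\begin{equation}\label{key}
 \psi'(r_{k+1})\,\sigma_k^p\ge1 .
\end{equation}

By H3, we can choose $k_0$ such that $r_{k_0}<\eta$, $e_{k_0}+\Psi(r_{k_0})\le\varepsilon/2$, and $s_k\le\varepsilon/2$ for all $k\ge k_0$. Suppose that $e_j\le\varepsilon/2$ for $k_0\le j\le k$. Then $x^{k+1}\in\B(\xb,\varepsilon)$, so \eqref{key} and Lemma \ref{lem-step} apply to the indices $k_0,\dots,k$. Summing gives
\[
 \sum_{j=k_0}^ks_j\le\Psi(r_{k_0}),
\]
and hence $e_{k+1}\le\varepsilon/2$. By induction, this bound and \eqref{key} hold for all $k\ge k_0$. The sequence therefore has finite length and converges to its cluster point $\xb$.

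Now let $\sigma_k\to0$ along a subsequence. Along it, $w(B_k)\to0$, $\delta_k:=\delta(B_k)\to0$, $y^k\to\xb$ and $f(y^k)\to f(\xb)$. The samples farther than $\sqrt{\delta_k}$ from $y^k$ have total weight at most $\delta_k$, and all the $v_i$ are bounded. Since $\pC g$ is upper semicontinuous with compact convex values, a further subsequence of the averages $\sum_i\lambda_iv_i$ converges to some $v\in\pC g(\xb)$. The corresponding vectors $u\in\partial f(y^k)$ converge to $-v$. Thus $-v\in\partial f(\xb)$.
\end{proof}

\subsection{Local Convergence Rates}

The following is our main theorem.

\begin{theorem}\label{thm-rate}
Let $\{x^k\}$ satisfy H1, H2$'$ and H3 with $\gamma>p$. Suppose that $(f,g)$ has the bundle KL property of exponent $\theta$ at $\xb$, and put
\[
 \kappa:=\min\{\gamma,\ p/\theta\}.
\]
Then $x^k$ converges to the critical point $\xb$. Unless the sequence is eventually constant, the following statements hold.
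\begin{description}
 \item[(i)] If $\kappa>p+1$, then $e_{k+1}=O(e_k^{\beta})$ and $r_{k+1}=O(r_k^\beta)$, where $\beta:=\kappa/(p+1)>1$.
 \item[(ii)] If $\kappa=p+1$, then $r_k\to0$ Q-linearly and $e_k\to0$ R-linearly.
 \item[(iii)] If $\kappa<p+1$, then $e_k=O\big(k^{-\frac{\kappa-p}{p+1-\kappa}}\big)$ and $r_k=O\big(k^{-\frac{\kappa}{p+1-\kappa}}\big)$.
\end{description}
Parts (ii) and (iii) also hold under A1, A2 and H3, provided that $r_k-r_{k+1}\ge a\sigma_k^{p+1}$ for all $k$.
\end{theorem}

\begin{proof}
Convergence and criticality follow from Theorem \ref{thm-conv}. Assume that $r_k>0$ for all $k$. The function $\psi$ in \eqref{key} satisfies $\psi'(t)=O(t^{-p/\kappa})$. Hence there is $C>0$ such that
\begin{equation}\label{master}
 r_{k+1}\le C\sigma_k^{\kappa}\qquad\hbox{for all large }k.
\end{equation}
From here on we use only \eqref{master}, the decrease conditions, and $x^k\to\xb$.

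\smallskip\noindent{\bf Case 1: $\kappa>p+1$.} Here $\sigma_k=s_k$, and $s_k>0$ for large $k$ by \eqref{master}. Combining \eqref{master} with H1 gives
\[
 r_{k+1}\le C(r_k/a)^{\beta},\qquad s_{k+1}\le(r_{k+1}/a)^{1/(p+1)}=O(s_k^\beta).
\]
In particular $s_{k+1}/s_k\to0$, so $e_{k+1}\le\sum_{j>k}s_j=O(s_k^\beta)$. Since $|e_k-s_k|\le e_{k+1}$, we get $e_k/s_k\to1$. This proves (i).

\smallskip\noindent{\bf Case 2: $\kappa\le p+1$.} By \eqref{master}, Lemma \ref{lem-step} applies for large $k$ with a multiple of $t^{1-p/\kappa}$ as $\psi$. Since $1-p/\kappa\le1/(p+1)$, it yields
\begin{equation}\label{tail}
 e_k\le\sum_{j\ge k}s_j=O\big(r_k^{1-p/\kappa}\big).
\end{equation}
Put $\zeta:=(p+1-\kappa)/\kappa$. From \eqref{master} and $r_k-r_{k+1}\ge a\sigma_k^{p+1}$, there is $c_1>0$ such that $r_k-r_{k+1}\ge c_1r_{k+1}^{1+\zeta}$ for large $k$.

If $\zeta=0$, then $r_{k+1}\le r_k/(1+c_1)$, and (ii) follows from \eqref{tail}.

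If $\zeta>0$, we argue as in \cite{FGP}. Let $k$ be large, so that $r_k\le1$. When $r_k\le2r_{k+1}$,
\[
 r_{k+1}^{-\zeta}-r_k^{-\zeta}\ge\zeta r_k^{-\zeta-1}(r_k-r_{k+1})\ge\zeta c_12^{-\zeta-1}.
\]
When $r_k>2r_{k+1}$, the left side is at least $2^\zeta-1$. Summing gives $r_k=O(k^{-1/\zeta})$, and (iii) follows from \eqref{tail}.
\end{proof}

\begin{remark}
{\bf(a)} Take $g=0$ and $\gamma\ge p/\theta$. The hypotheses are then implied by those of \cite[Theorem 3.2]{QP}, and we recover its three rates. Part (i) is stated there with an arbitrarily small constant in place of our $O(\cdot)$. That form is too strong, as the first case of Theorem \ref{thm-sharp} with $\kappa=p/\theta$ shows.

\noindent{\bf(b)} For a bounded sequence, \eqref{lip} shows that H2$'$ holds as soon as
\begin{equation}\label{gold}
 \dist\big(0,\partial f(x^{k+1})+\partial_{\varepsilon_k}g(x^{k+1})\big)=O(s_k^p),\qquad\varepsilon_k\le\min\{1,s_k^\gamma\}.
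\end{equation}
Thus one sampling rule, with any $\gamma>p$, gives convergence for all definable problems.

\noindent{\bf(c)} Outside Proposition \ref{prop-cvx}, the bundle exponent may exceed the usual one. The function in Theorem \ref{thm-div}(b) has usual KL exponent $0$ at the origin, while its bundle exponent there is at least $1/(1+\epsilon)$.
\end{remark}

\subsection{Sharpness}

Throughout this subsection $f=0$, and the constants $a,b$ are chosen to suit each example.

\begin{theorem}\label{thm-sharp}
Let $\gamma>p>0$ and $\theta\in(0,1)$. There are a convex function $g$ on $\mathbb{R}^2$ and a sequence satisfying the hypotheses of Theorem \ref{thm-rate} such that
\begin{itemize}
 \item $e_{k+1}/e_k^\beta\to1$ if $\kappa>p+1$;
 \item $e_k\asymp2^{-k}$ if $\kappa=p+1$;
 \item both bounds in (iii) hold with $\asymp$ if $\kappa<p+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\vartheta:=\theta$ if $\kappa=p/\theta$, and $\vartheta:=0$ otherwise. Put $g(y):=|y_2|^{1/(1-\vartheta)}$. It has KL exponent $\theta$ at $0$, so Proposition \ref{prop-cvx} applies. For $k\ge1$ let $x^k:=(t_k,r_k^{1-\vartheta})$, where
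\[
 \begin{array}{lll}
 t_k=2^{-\beta^k},&r_k=t_k^{p+1}&\hbox{if }\kappa>p+1,\\[2pt]
 t_k=2^{-k},&r_k=t_k^{p+1}&\hbox{if }\kappa=p+1,\\[2pt]
 t_k=k^{-\frac{\kappa-p}{p+1-\kappa}},&r_k=k^{-\frac{\kappa}{p+1-\kappa}}&\hbox{if }\kappa<p+1.
 \end{array}
\]
Write $d_k:=t_k-t_{k+1}$. In each case $r_k-r_{k+1}\asymp d_k^{p+1}$ and $r_{k+1}\asymp d_k^\kappa$. Since $\vartheta\le p/\kappa$, the second coordinate of $x^k$ is $O(t_k)$ and its increments are $O(d_k)$. In the first case that coordinate is $o(t_k)$. Hence $s_k\asymp d_k$, conditions H1 and H3 hold, and $e_k$ behaves as stated.

If $\vartheta=\theta$, then $\|\nabla g(x^{k+1})\|\asymp r_{k+1}^\theta\asymp s_k^p$, so even H2 holds. If $\vartheta=0$, use the single sample $z=(t_{k+1},0)$, $v=0$. Then $w=0$ and $\delta=\alpha=r_{k+1}\asymp s_k^\gamma$, so H2$'$ holds.
\end{proof}

\begin{theorem}\label{thm-div}
Let $0<p'<p$. In each of the following cases there are a lower bounded, locally Lipschitz function $g$ and a bounded divergent sequence satisfying H1 and H3, whose bundles at $x^{k+1}$ have the stated properties.
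\begin{description}
 \item[(a)] $g$ is convex and semialgebraic, $w=0$ and $\delta=\alpha=O(s_k^p)$.
 \item[(b)] $g$ is semialgebraic, $w=0$, $\alpha=0$ and $\delta=O(s_k^{p'})$.
 \item[(c)] $g$ is a polynomial, $\delta=\alpha=0$ and $\|w\|=O(s_k^{p'})$.
 \item[(d)] $g$ has the usual KL property of every exponent at every point, $w=0$, and $\delta+|\alpha|=O(s_k^\gamma)$ for every $\gamma$.
\end{description}
\end{theorem}

\begin{proof}
Let $t_k$ move in $[0,1]$ by steps $|t_{k+1}-t_k|=1/(2k)$, reversing direction whenever the next step would leave $[0,1]$. This sequence diverges. Put $r_k:=k^{-p}$. In each construction below, $g(x^k)=r_k$ and $s_k\asymp1/k$. Therefore H1 and H3 hold, and $r_{k+1}\asymp s_k^p$. We describe the bundle at a point $x=x^k$ with $k$ large, and drop the index.

\noindent{\bf(a)} Take $g(y)=|y_2|$, $x=(t,r)$ and the sample $z=(t,0)$, $v=0$. Then $\delta=\alpha=r$.

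\noindent{\bf(b)} Choose a rational $\epsilon>0$ with $p/(1+\epsilon)\ge p'$. Take
\[
 g(y)=\max\{|y_2|-|y_3|^{1+\epsilon},-1\},\qquad x=(t,r,0).
\]
Define $\rho>0$ by $\epsilon\rho^{1+\epsilon}=r$. Give equal weights to the samples $z_\pm=(t,0,\pm\rho)$, $v_\pm=(0,0,\mp(1+\epsilon)\rho^\epsilon)$. Then $w=0$, $\alpha=r-\epsilon\rho^{1+\epsilon}=0$ and $\delta\asymp r^{1/(1+\epsilon)}$.

\noindent{\bf(c)} Take an even integer $m$ with $p(1-1/m)\ge p'$, and let $g(y)=y_2^m$ and $x=(t,r^{1/m})$. Then $\|\nabla g(x)\|=mr^{1-1/m}$.

\noindent{\bf(d)} The idea is that of \cite{KS}. Let $x^k=(t_k,r_k)$. Choose $\rho_k\in(0,2^{-k})$ so that the disks $D_k=\B(x^k,\rho_k)$ are disjoint and lie in $\{y_2>0\}$. Fix a smooth function $\chi$ on $[0,1]$ that equals $\pi$ near $0$ and vanishes near $1$. Let $h$ rotate each $y\in D_k$ about $x^k$ by the angle $\chi(\|y-x^k\|/\rho_k)$, and let $h$ fix all other points.

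The map $h$ is smooth off the line $\{y_2=0\}$. By scale invariance, its Jacobian and the inverse Jacobian are uniformly bounded there. Thus $g:=|h_2|$ is Lipschitz, vanishes exactly on that line, and has gradient norm bounded away from zero off it. This gives the KL assertion. Finally, $\nabla g=(0,-1)$ at $x^k$ and $\nabla g=(0,1)$ on the boundary of $D_k$. Two such samples with equal weights give $w=0$ and $\delta+|\alpha|=O(\rho_k)$.
\end{proof}

\section{Methods with a Black-Box Nonsmooth Term}

\subsection{A Regularized Taylor Method}

The method of \cite[Section 4]{QP} computes an exact stationary point of a nonsmooth model. We replace this requirement by one that values and gradients of $g$ can certify.

\begin{assumption}\label{ass}
The number $p\ge1$ is an integer, $f:\X\to\mathbb{R}$ has a Lipschitz $p$th derivative, and $\{x\,|\,\Phi(x)\le\Phi(x^0)\}$ is bounded.
\end{assumption}

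Let $T_k$ be the Taylor polynomial of $f$ of degree $p$ at $x^k$. There is $H\ge0$ such that, for all $y$ and $k$,
\begin{equation}\label{taylor}
 |f(y)-T_k(y)|\le\tfrac{H}{p+1}\|y-x^k\|^{p+1},\qquad\|\nabla f(y)-\nabla T_k(y)\|\le H\|y-x^k\|^p.
\end{equation}
Fix $M>H$ and $\gamma>p$. Define $q_k:=T_k+\frac M{p+1}\|\cdot-x^k\|^{p+1}$ and $m_k:=q_k+g$. The case $p=2$ is cubic regularization.

\medskip\noindent{\bf Algorithm 1.} Given $x^k$, for $j=0,1,2,\dots$ do the following.
\begin{enumerate}
 \item Find $y$ with $m_k(y)\le m_k(x^k)$ and $\dist(0,\partial_{2^{-j}}m_k(y))\le2^{-j}$.
 \item If $2^{-j}\le\min\{\|y-x^k\|^p,\|y-x^k\|^\gamma\}$, set $x^{k+1}=y$ and leave the loop.
\end{enumerate}
By \eqref{taylor} we have $m_k\ge\Phi$, so the set $\{m_k\le m_k(x^k)\}$ is bounded. The monotone randomized method of \cite{DDLPY} carries out step 1, with probability one, in finitely many evaluations of $m_k$ and its gradient.

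\begin{lemma}\label{lem-alg}
Under Assumption \ref{ass}, the loop is finite whenever $x^k$ is not critical. Every infinite sequence generated by Algorithm 1 satisfies H1, \eqref{gold} and H3.
\end{lemma}

\begin{proof}
If the loop is infinite, the test in step 2 always fails, so the points $y$ tend to $x^k$. Upper semicontinuity then gives $0\in\pC m_k(x^k)=\nabla f(x^k)+\pC g(x^k)$.

Condition H1, with $a=(M-H)/(p+1)$, follows from \eqref{taylor} and $m_k(x^{k+1})\le\Phi(x^k)$. The sequence is therefore bounded, and H3 holds by continuity.

Let $\varepsilon_k:=2^{-j}$ for the accepted $j$, so that $\varepsilon_k\le\min\{1,s_k^p,s_k^\gamma\}$. Step 1 provides samples $z_i\in\B(x^{k+1},\varepsilon_k)$ with $\|\sum_i\lambda_i(\nabla q_k(z_i)+v_i)\|\le s_k^p$. The maps $\nabla q_k$ have a common Lipschitz constant $L_1$ on a ball containing all iterates and samples. Hence
\[
 \Big\|\nabla f(x^{k+1})+\sum_i\lambda_iv_i\Big\|\le s_k^p+L_1\varepsilon_k+(H+M)s_k^p=O(s_k^p).\qedhere
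\]
\end{proof}

\begin{theorem}\label{thm-alg}
Under Assumption \ref{ass}, let $\{x^k\}$ be an infinite sequence generated by Algorithm 1.
\begin{description}
 \item[(i)] If $f$ and $g$ are definable, the sequence has finite length and converges to a critical point.
 \item[(ii)] Let $g$ be weakly convex on bounded sets, let $\Phi$ be a KL function of exponent $1/2$, and let $p\ge2$ and $\gamma\ge2p$. Then the sequence converges to a critical point with Q-order $\frac{2p}{p+1}$, which is $4/3$ for $p=2$.
 \item[(iii)] Let $f$ and $g$ be definable in a polynomially bounded structure. Suppose that $\Phi$ satisfies the KL inequality of exponent $\theta$ at $\xb$, with $\pC\Phi$ in place of $\partial\Phi$. There is $\gamma_0=\gamma_0(f,g,\xb,p,\theta)$ such that, if $\gamma\ge\gamma_0$ and $x^k\to\xb$, the rates of Theorem \ref{thm-rate} hold with $\kappa=p/\theta$.
\end{description}
\end{theorem}

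\begin{proof}
Part (i) follows from Lemma \ref{lem-alg} and Theorems \ref{thm-KL} and \ref{thm-conv}. Part (ii) follows from Lemma \ref{lem-alg}, Proposition \ref{prop-cvx} and Theorem \ref{thm-rate}, with $\kappa=2p$.

For (iii), let $V$ be a closed ball about $\xb$ on which the assumed inequality holds. For small $t>0$ define
\[
 V_t:=\{x\in V\,|\,r(x)=t\},\qquad\xi(t):=\min\Big\{1,\inf_{x\in V_t}\dist(0,\pC\Phi(x))\Big\}.
\]
Then $\xi(t)\ge c_0t^\theta$ for some $c_0>0$. Let $\rho(t)$ be the supremum of all $\varepsilon\in(0,1]$ such that $\dist(0,\nabla f(x)+\partial_\varepsilon g(x))\ge\xi(t)/2$ on $V_t$. Compactness of $V_t$ and upper semicontinuity of $\pC g$ give $\rho(t)>0$. By (D3), there is $N>0$ with $\rho(t)>t^N$ for small $t$.

For large $k$, therefore, either $\varepsilon_k>r_{k+1}^N$, or the distance in \eqref{gold} is at least $c_0r_{k+1}^\theta/2$. It follows that $r_{k+1}=O(s_k^{\gamma/N}+s_k^{p/\theta})$. For $\gamma\ge Np/\theta$ this is \eqref{master} with $\kappa=p/\theta$, and the proof of Theorem \ref{thm-rate} applies.
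\end{proof}

These rates count outer iterations. They do not bound the work spent in step 1.

\subsection{Gradient Sampling and Bundle Methods}

Now let $f=0$, so that $\Phi=g$. We take gradient sampling in the form given in \cite{BCLOS}. It maintains a radius $\varepsilon_k\in(0,1]$ and a target $\nu_k>0$. It computes the shortest convex combination $w^k$ of the gradients at $x^k$ and at random points of $\B(x^k,\varepsilon_k)$.

If $\|w^k\|\le\nu_k$, it keeps $x^k$ and multiplies $\varepsilon_k$ and $\nu_k$ by fixed factors $\tau_\varepsilon,\tau_\nu\in(0,1)$. Otherwise it keeps $\varepsilon_k$ and $\nu_k$. An Armijo search with parameter $c\in(0,1)$, possibly followed by a small perturbation, then gives $t_k\in(0,1]$ and $x^{k+1}$ with
\begin{equation}\label{GS}
 \Phi(x^{k+1})\le\Phi(x^k)-ct_k\|w^k\|^2,\qquad s_k\le2t_k\|w^k\|.
\end{equation}

\begin{theorem}\label{thm-GS}
Let $\Phi$ be locally Lipschitz and definable, and let $\tau_\varepsilon<\tau_\nu$. Every bounded gradient sampling sequence has finite length. If $\nu_k\to0$, its limit is Clarke critical.
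\end{theorem}

\begin{proof}
Put $p=1$, $\gamma:=\ln\tau_\varepsilon/\ln\tau_\nu>1$ and $\sigma_k:=2\max\{\|w^k\|,\nu_k\}\ge s_k$. By \eqref{GS}, condition A1 holds with $a=c/4$. We have $\varepsilon_k=\varepsilon_0(\nu_k/\nu_0)^\gamma$, which is both $O(\sigma_k^\gamma)$ and $O(\sigma_k)$. By \eqref{lip}, the samples form a bundle at $x^k$ that satisfies A2. Condition H3 holds by boundedness and continuity. If $\nu_k\to0$, then $\sigma_k\to0$ along the iterations at which $\nu_k$ is reduced. Now apply Theorem \ref{thm-conv}.
\end{proof}

With probability one, $\nu_k\to0$ on every infinite run whose values are bounded below \cite{Kiw07,BCLOS}. Theorem \ref{thm-GS} thus answers the question in \cite{BDLS} for bounded runs with $\tau_\varepsilon<\tau_\nu$. We do not settle the case $\tau_\varepsilon\ge\tau_\nu$.

Finally, consider serious steps of the type used in nonconvex bundle methods \cite{Mif,Kiw85}. Given a bundle at $x^k$ with slope $w^k$, and constants $c,\omega>0$, such a step satisfies
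\begin{equation}\label{serious}
 \begin{gathered}
 x^{k+1}=x^k-t_kw^k,\qquad t_k\in(0,1],\qquad\Phi(x^{k+1})\le\Phi(x^k)-ct_kD_k,\\
 D_k:=\|w^k\|^2+\sum_i\lambda_i\max\{|\alpha_i|,\omega\|z_i-x^k\|^2\}.
 \end{gathered}
\end{equation}

\begin{theorem}
Let $\Phi$ be locally Lipschitz and definable. Every sequence that satisfies \eqref{serious} and has a cluster point $\xb$ has finite length. If also $\inf_kt_k>0$, then $\xb$ is Clarke critical. In that case, a bundle exponent $\theta$ at $\xb$ gives R-linear convergence if $\theta\le1/2$, and $e_k=O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$.
\end{theorem}

\begin{proof}
Put $\sigma_k:=\sqrt{D_k}\ge s_k$. Then $t_kD_k\ge s_k\sigma_k$, $\|w^k\|+\delta\le(1+\omega^{-1/2})\sigma_k$ and $\alpha\le\sigma_k^2$. So A1 and A2 hold with $p=1$ and $\gamma=2$, and H3 holds by continuity. If $\inf_kt_k>0$, the decrease is at least a fixed multiple of $\sigma_k^2$, and hence $\sigma_k\to0$. Apply Theorems \ref{thm-conv} and \ref{thm-rate} with $\kappa=\min\{2,1/\theta\}$.
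\end{proof}

Here the radius is only $O(\sigma_k)$, so \eqref{lip} alone would give the excluded case $\gamma=p$. This is why H2$'$ treats the radius and the linearization error separately.

\section{Conclusions}

The convergence theorem of \cite{QP} extends from subgradients at the iterate to averages of sampled subgradients. The extension rests on a KL inequality for averaged cutting planes, which holds for all definable data. Convergence is guaranteed for all such data exactly when $\gamma>p$. In the superlinear regime, the worst-case order is exactly $\min\{\gamma,p/\theta\}/(p+1)$, where $\theta$ is the bundle exponent. Computing this exponent beyond the cases of Proposition \ref{prop-cvx} remains open.

\end{document}
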